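# On the Price of Finding the Right Sources in Active Multi-Task Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active multi-task representation learning, a learner with few target samples decides how many samples to draw from each of $M$ source tasks. All tasks share a $k$-dimensional linear representation of $\mathbb R^d$. The best known guarantee for excess risk $\varepsilon^2$ is $\widetilde O(k(d+M)L^2/\varepsilon^2)$ source samples, plus a burn-in that requires diverse sources. Here $L$ is the smallest $\ell_1$ norm of weights expressing the target through the sources. We show that the optimal leading term is $\Theta(dL^2/\varepsilon^2)$ for every diverse configuration of tasks. A polynomial-time method attains it by discarding all but $\widetilde O(k)$ sources. Without diversity, finding the useful sources has an unavoidable price. With $n_0$ target samples, the minimax number of source samples is
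$$\widetilde\Theta\Big(\frac{L^2}{\varepsilon^2}\Big(d+M\min\Big\{\sqrt d,\frac{d}{n_0\varepsilon^2}\Big\}\Big)\Big)$$
in the few-shot regime, whenever $M\ge k^2$ or $d\ge k^4$.

## 1 Introduction

Pretraining on related tasks reduces the data needed for a new task. When source samples are costly, the learner must also decide where to collect them. Chen, Du and Jamieson (2022) formalized this as active multi-task representation learning, and Y. Wang et al. (2023) improved their sampling rule. Both analyses pay for all $k(d+M)$ parameters of the joint model. Both also need the sources to excite every direction of the representation.

*Question: How much source data does one target need, and how much of it is spent finding the sources that matter?*

Our starting point is the source screening principle of Wang, Mclaughlin and Su (2026). They study subspace estimation from fixed datasets. They propose to train only on a subpopulation with good spectral geometry, located through split local averages. Their setting has neither a target task nor adaptive sampling, but it suggests a way to spend a sampling budget.

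*Technical question: Can coarse measurements identify about $k$ sources on which the remaining budget is used optimally for the target?*

**Contributions.**

- We give a training algorithm whose source cost on a suitable subpopulation is $O(dL^2/\varepsilon^2)$ (Theorem 1).
- We find such a subpopulation from data, without knowing $L$ or the diversity of the sources (Theorem 2). This improves the best known leading term by a factor $k(1+M/d)$.
- We prove that $dL^2/\varepsilon^2$ is necessary for every diverse configuration of tasks and every adaptive learner (Theorem 4).
- Without diversity, we determine the minimax source complexity up to logarithms, except in one window of parameters that requires both $M<k^2$ and $d<k^4$ (Corollary 6).

## 2 Related Work

**Representation learning.** Du et al. (2021) and Tripuraneni et al. (2021) analyze transfer through a shared linear representation. Niu et al. (2024) and Cai et al. (2026) study sharp rates for estimating the subspace. These works fix the source sample sizes in advance. We borrow split averaging from Niu et al., and the plan of screening before training from Wang, Mclaughlin and Su. No theorem of either paper is used in our proofs.

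**Active source sampling.** The closest works are Chen et al. (2022) and Y. Wang et al. (2023); see Table 1. Chen et al. (2023) treat general task spaces, again with a leading factor $kd$. The lower bound of Y. Wang et al. concerns a particular sampling rule. We know of no earlier lower bound for this problem that applies to all learners.

**Greedy design and lifelong learning.** The role of the $\ell_1$ norm in optimal allocation goes back to Elfving (1952). Our training rule combines sequential design (Wynn, 1970) with greedy approximation (Barron et al., 2008). Its reuse of samples resembles the Ladder of Blum and Hardt (2015). Testing a task and retaining it only if it is new is standard in lifelong learning (Balcan et al., 2015; Cao et al., 2022). Yang et al. (2022) count the retained tasks with an elliptical potential, as we do. The $\sqrt d$ cost of detecting a regression signal is classical (Ingster et al., 2010).

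## 3 Problem Setup

Task $0$ is the target, and tasks $1,\dots,M$ are the sources. Task $i$ produces independent samples
$$y=\langle x,\theta_i\rangle+\xi,\qquad \theta_i=B^\star\alpha_i,\qquad \|\alpha_i\|\le1,$$
where $B^\star\in\mathbb R^{d\times k}$ has orthonormal columns. We assume $\mathbb E xx^\top=I_d$ and $\mathbb E\,\xi x=0$, and that $x$ and $\xi$ are sub-Gaussian with constant variance proxies. The noise levels are unknown.

The learner knows $k$ and receives $n_0$ target samples. It then draws at most $N$ source samples, choosing each source adaptively, and outputs $\hat\theta$. Its excess risk is $\|\hat\theta-\theta_0\|^2$.

Write $\Phi=[\theta_1,\dots,\theta_M]$. The *relevance* and the *diversity* are
$$L=\min\{\|\nu\|_1:\Phi\nu=\theta_0\},\qquad \lambda_k=\lambda_{\min}\Big(\frac1M\sum_{i=1}^M\alpha_i\alpha_i^\top\Big).$$
We assume $L<\infty$ and allow $\lambda_k=0$.

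For a desired risk $\varepsilon^2$, put $t=n_0\varepsilon^2$. The few-shot regime is $k\lesssim t\lesssim d$, up to logarithms. There the target data suffice to fit a head, but not a full regression vector.

**Table 1.** Source samples for risk $\varepsilon^2$. The burn-in terms depend on $1/\lambda_k$. In the first row, $\nu^{(2)}$ is the solution of $\Phi\nu=\theta_0$ of least Euclidean norm, and $s^*$ is its approximate sparsity.

| Setting | Reference | Bound |
|---|---|---|
| Diverse | Chen et al. (2022) | $\widetilde O(k(d+M)s^*\lVert\nu^{(2)}\rVert^2/\varepsilon^2)$ + burn-in |
| Diverse | Y. Wang et al. (2023) | $\widetilde O(k(d+M)L^2/\varepsilon^2)$ + burn-in |
| Diverse | Corollary 3 | $O(dL^2/\varepsilon^2)$ + burn-in |
| Diverse | Theorem 4 | $\Omega(dL^2/\varepsilon^2)$ |
| General, $M\ge k^2$ or $d\ge k^4$ | Corollary 6 | $\widetilde\Theta\big((d+M\min\{\sqrt d,d/t\})L^2/\varepsilon^2\big)$ |

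**Notation.** The constants $c,C$ and those hidden by $\lesssim$ depend only on the variance proxies. Matrix norms are spectral unless marked otherwise. A *batch average* of size $n$ is $n^{-1}\sum_{j=1}^n y_jx_j$, computed from fresh samples of one task. Its mean is that task's parameter. The average of the target data is $z_0$.

Fix a failure probability $\delta$, and set
$$\ell=\lceil\log_2(4MNd/\delta)\rceil,\qquad K=k\ell .$$
The upper bounds assume
$$d\ge K\ell,\qquad n_0\ge C\ell,\qquad N\ge C(M+K)\ell. \tag{1}$$
The first condition is harmless. If it fails, $z_0$ itself has risk $O(K\ell/n_0)$ by Lemma 7.

## 4 Main Results

Section 4.1 gives two motivating examples. Section 4.2 shows how to train on a given subpopulation, and Section 4.3 shows how to find one. Section 4.4 establishes optimality. Proofs are in the appendices.

### 4.1 What Screening Can Save

Suppose a genie reveals an optimal $\nu$. Give source $i$ about $n_i=N|\nu_i|/L$ samples, and combine the batch averages with weights $\nu_i$. The expected risk is at most a constant times
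$$d\sum_{i:\nu_i\ne0}\frac{\nu_i^2}{n_i}=\frac{dL^2}{N}.$$
This allocation need not estimate the subspace well, and it pays no factor $k$ or $M$.

Now remove the genie. Suppose one unknown source equals $\theta_0/L$, all other sources are zero, and $\|\theta_0\|\asymp\varepsilon$. In units of $L^2/\varepsilon^2$ samples, there are three natural ways to inspect a source:

- estimating it costs $d$;
- testing whether it is nonzero costs $\sqrt d$;
- testing its correlation with $z_0$ costs $d/t$.

This suggests a total cost of $d+M\min\{\sqrt d,d/t\}$. The results below make this heuristic rigorous.

### 4.2 Learning from a Subpopulation

#### 4.2.1 Admissible Subpopulations and Their Existence

For $\mathcal S\subseteq[M]$, define
$$\mathcal E(\mathcal S)=\min_{\operatorname{supp}\nu\subseteq\mathcal S}\Big\{\|\theta_0-\Phi\nu\|^2+\frac dN\|\nu\|_1^2\Big\}.$$

**Definition (Admissible for the target).** A subpopulation $\mathcal S$ is admissible if $|\mathcal S|\le2K$ and $\mathcal E(\mathcal S)\lesssim dL^2/N+K\ell/n_0$.

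An admissible subpopulation always exists, because the linear program defining $L$ has an optimal solution with at most $k$ nonzero entries. Knowing the subpopulation does not reveal the weights, so the learner must still find the allocation.

#### 4.2.2 The Training Algorithm

**Algorithm 1 (Source pursuit).** The input is a nonempty set $\mathcal S$. Set
$$n=\lfloor N/(8K)\rfloor,\qquad n_p=\lfloor N/(4|\mathcal S|+8K)\rfloor,\qquad \mu=d/n.$$

1. For each $i\in\mathcal S$, draw a batch average $p_i$ of size $n_p$, called its *probe*. Set $r_0=z_0$.
2. For $s=1,\dots,2K$:
   - Choose $i_s\in\mathcal S$ maximizing $|\langle p_i,r_{s-1}\rangle|$, breaking ties by index.
   - Draw a batch average $z_s$ of size $n$ from source $i_s$. Replace $p_{i_s}$ by a fresh probe.
   - With $Z_s=[z_1,\dots,z_s]$, let $c_s$ minimize $\|z_0-Z_sc\|^2+\mu\|c\|^2$. Set $r_s=z_0-Z_sc_s$.
3. Output $\hat\theta=Z_{2K}c_{2K}$.

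The algorithm uses at most $N/2$ samples. A source may be chosen repeatedly, and the repetitions determine its share of the budget.

**Theorem 1.** *Assume (1). The set $\mathcal S$ may depend on the target data and on earlier source data. With probability at least $1-\delta/2$, every $\nu$ supported on $\mathcal S$ satisfies*
$$\|\hat\theta-\theta_0\|^2\lesssim\|\theta_0-\Phi\nu\|^2+\frac{K\ell}{n_0}+\frac{(d+|\mathcal S|\ell)\|\nu\|_1^2}{N}+\|\nu\|_1\sqrt{\frac{|\mathcal S|d\ell}{Nn_0}} .$$
*In particular, if $|\mathcal S|\le 2K$, then $\|\hat\theta-\theta_0\|^2\lesssim\mathcal E(\mathcal S)+K\ell/n_0$.*

The last term of the display is the cost of comparing each candidate with a noisy target. Screening removes it by shrinking $\mathcal S$.

### 4.3 Finding a Subpopulation from Data

The search first selects a few *anchors* that approximately span all sources. It expresses each other source through the anchors, and compares only the anchors with the target. Define
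$$\Gamma=d+Mk+(M+K\sqrt M)\sqrt{d\ell},\qquad \gamma^2=C_1\Gamma/N,$$
where $C_1$ is a sufficiently large constant.

**Algorithm 2 (Subpopulation search).** If $M\le2K$, return $[M]$. Otherwise set $n_1=\lfloor N/(8M)\rfloor$ and $n=\lfloor N/(8K)\rfloor$, and start with an empty anchor set $\mathcal A$. Each anchor will have two batch averages of size $n$, stored as columns of $H$ and $H'$.

1. For $i=1,\dots,M$, draw two batch averages $u_i,u_i'$ of size $n_1$ from source $i$. Form
$$\widehat Q_i(c)=\langle u_i-Hc,\;u_i'-H'c\rangle+\gamma^2\|c\|^2,\qquad c\in\mathbb R^{\mathcal A}.$$
   - If $\min\widehat Q_i\le3\gamma^2$, let $R_i$ be the minimizer.
   - Otherwise add $i$ to $\mathcal A$, draw its two anchor batches, and let $R_i$ be the coordinate vector of $i$.
2. Pad the vectors $R_i$ with zeros to form $R\in\mathbb R^{\mathcal A\times M}$. Find $\hat\nu$ minimizing
$$\widehat F(\nu)=\langle z_0-HR\nu,\;z_0-H'R\nu\rangle+\gamma^2\|R\nu\|^2+\gamma^2\|\nu\|_1^2 .$$
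3. Replace $\hat\nu$ by a basic optimal solution of $\min\{\|\nu\|_1:R\nu=R\hat\nu\}$. Return $\mathcal S=\mathcal A\cup\operatorname{supp}\hat\nu$, or any singleton if this set is empty.

The algorithm aborts if it needs more than $K$ anchors, or if the form $\langle Hc,H'c\rangle+\gamma^2\|c\|^2$ ever fails to be positive definite. It therefore uses at most $N/2$ samples and solves only convex quadratic and linear programs.

**Theorem 2.** *Assume (1). With probability at least $1-\delta/2$, Algorithm 2 returns a set with $|\mathcal S|\le2K$ and*
$$\mathcal E(\mathcal S)\lesssim\min_{\nu\in\mathbb R^M}\big\{\|\theta_0-\Phi\nu\|^2+\gamma^2\|\nu\|_1^2\big\}+\frac{K\ell}{n_0}.$$
*On the same event, $\mathcal S$ is admissible if $\lambda_k\ge10K\gamma^2$.*

Combining the two theorems gives the following.

**Corollary 3.** *Assume (1), and run Algorithm 2 followed by Algorithm 1. With probability at least $1-\delta$, the risk is $O(K\ell/n_0+\Gamma L^2/N)$. If also $N\ge CK\Gamma/\lambda_k$, then*
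$$\|\hat\theta-\theta_0\|^2\lesssim\frac{K\ell}{n_0}+\frac{dL^2}{N}.$$

Thus $\widetilde O(k/\varepsilon^2)$ target samples and $O(dL^2/\varepsilon^2+K\Gamma/\lambda_k)$ source samples suffice. The burn-in depends on $\varepsilon$ only through logarithms. Neither algorithm takes $L$ or $\lambda_k$ as input.

### 4.4 Optimality

Both lower bounds use standard Gaussian covariates and Gaussian noise. A learner *succeeds* on an instance if its risk is at most $\varepsilon^2$ with probability at least $2/3$.

**Theorem 4 (Every diverse configuration).** *Fix any heads $\alpha_0\ne0,\alpha_1,\dots,\alpha_M$ with $\lambda_k>0$, and unit noise variance. Suppose that $d\ge\max\{2k,100\}$, $t\le cd$ and $\varepsilon\le L\sqrt{\lambda_k}/10$. A learner that succeeds for every $B^\star$ needs $N\ge c\,dL^2/\varepsilon^2$, even if it knows all the heads.*

Corollary 3 is therefore optimal up to a constant once its leading term exceeds the burn-in.

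For the general case, let $N^\star$ be the smallest budget with which some learner succeeds on all instances of relevance at most $L$.

**Theorem 5 (The price of the search).** *If $d\ge100$, $t\le cd$ and $\varepsilon\le\min\{1,L\}/20$, then for every $k\ge1$,*
$$N^\star\ge c\,\frac{L^2}{\varepsilon^2}\Big(d+M\min\Big\{\sqrt d,\frac dt\Big\}\Big).$$
*If $\varepsilon\le Ld^{-1/4}$, this remains true when all noise variances are known to equal one.*

In particular, the diversity-dependent terms in earlier guarantees cannot simply be deleted. For $k=1$, $M=d$ and $t\le\sqrt d$, Theorem 5 exceeds $k(d+M)L^2/\varepsilon^2$ by a factor of order $\sqrt d$.

**Corollary 6 (Minimax source complexity).** *Under the conditions of Theorem 5, suppose also that $t\ge Ck\log^2(MdL/\varepsilon)$. Then a polynomial-time learner succeeds with*
$$N=\widetilde O\Big(\frac{L^2}{\varepsilon^2}\Big(d+\min\Big\{(M+k\sqrt M)\sqrt d,\ \frac{Md}{t}\Big\}\Big)\Big).$$
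*This matches Theorem 5 up to logarithms unless*
$$t<\sqrt d\quad\text{and}\quad\max\{t,d/k^2\}<M<k^2. \tag{2}$$

The window (2) is empty when $d\ge k^4$. Inside it, the two bounds differ by at most $\widetilde O(d^{1/8})$, and we do not determine the exact rate.

## 5 Extension to Nonlinear Models

The upper-bound proofs use only that $x$ and $y$ are sub-Gaussian, and that the vectors $\theta_i=\mathbb E[yx]$ lie in the unit ball of a common $k$-dimensional subspace.

Suppose $x\sim N(0,I_d)$ and $\mathbb E[y\mid x]=g_i(B^{\star\top}x)$ for task $i$. Then
$$\mathbb E[yx]=B^\star\,\mathbb E[g_i(U)U],\qquad U\sim N(0,I_k).$$
For sub-Gaussian responses, Theorems 1 and 2 therefore hold with the effective heads $\alpha_i=\mathbb E[g_i(U)U]$ of Niu et al. (2024), under the same normalization. The estimand is then the best linear predictor of the target. For a single-index target it is a multiple of the index vector.

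## 6 Conclusion

With diverse sources, the source complexity of active representation learning has leading order $dL^2/\varepsilon^2$, and screening attains it efficiently. Without diversity, each candidate source adds a search cost of $\min\{\sqrt d,d/t\}L^2/\varepsilon^2$ in the worst case. The window (2), the remaining logarithms, and the sharp dependence on a small noise level are left open.

# Appendices

## A Auxiliary Lemmas

The *error* of a batch is its average minus its mean. Call a batch of size $n$ *tame* if $\sum_jy_j^2\le C_0n$. Since $y$ is sub-Gaussian, we can fix $C_0$ so that this has probability at least $1-e^{-n}$.

**Lemma 7.** *Draw $T$ batches of size $n$ in sequence, each from a task that may depend on the past. Let $E\in\mathbb R^{d\times T}$ collect their errors. Let $\Pi$ be an orthogonal projection of rank $r$, fixed before the first draw. For $s\ge1$,*
$$\Pr\Big(\text{all $T$ batches are tame and }\|\Pi E\|^2>\frac{C(r+T+s)}n\Big)\le e^{-s}.$$

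*Proof.* Consider one batch with error $e$, and a unit vector $w$. We claim that for all $s\ge1$,
$$\Pr\big(\text{tame},\ |\langle w,e\rangle|>C\sqrt{s/n}\big)\le2e^{-s}.$$
For $s\le n$, this is Bernstein's inequality for the sub-exponential variables $y_j\langle w,x_j\rangle$. For $s>n$, tameness and Cauchy–Schwarz give
$$|\langle w,e\rangle|\le1+\Big(\frac{C_0}{n}\sum_j\langle w,x_j\rangle^2\Big)^{1/2}.$$
The sum is at most $Cs$ with probability at least $1-e^{-s}$, which proves the claim.

Hence $\mathbb E\exp(cn\langle w,e\rangle^2\mathbf 1_{\rm tame})\le2$. Apply this conditionally to each batch, and use Markov's inequality. The probability that all batches are tame and $cn\|E^\top w\|^2>a$ is then at most $2^Te^{-a}$. Finish by a union bound over a $1/2$-net of the unit sphere in the range of $\Pi$, of size at most $5^r$. ∎

**Conventions for Appendices B and C.** We imagine that every batch that might be requested is drawn in advance. There are $O(Md)$ such batches. By (1), all are tame except with probability $\delta/10$.

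We apply Lemma 7 with $s=C\ell$. When a union bound ranges over the at most $(M+1)^K$ sets of at most $K$ sources, we take $s=CK\ell$. In each appendix, the total failure probability is then at most $\delta/2$.

Let $P$ project onto the column space of $B^\star$, and put $e_0=z_0-\theta_0$. Lemma 7 gives
$$\|e_0\|^2\lesssim d/n_0,\qquad \|Pe_0\|^2\lesssim K/n_0. \tag{3}$$

**Lemma 8.** *Let $50\le D\le d$. Let $v\in\mathbb R^D\subseteq\mathbb R^d$ be uniform on the unit sphere, or distributed as $N(0,I_D/D)$. A learner sequentially observes $x_j\sim N(0,I_d)$ and*
$$y_j=\langle x_j,b_j+a_jv\rangle+\xi_j,\qquad \xi_j\sim N(0,\sigma_j^2),$$
*where $a_j$, $b_j$ and $\sigma_j^2\ge1/2$ are determined by past observations and independent randomness. If $\sum_ja_j^2\le D/60$ always, then every estimator satisfies $\Pr(\|\hat v-v\|\le1/10)\le1/10$.*

*Proof.* Compare the data with the experiment in which $v$ is replaced by zero. The chain rule for relative entropy gives
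$$I(v;\text{data})\le\mathbb E\sum_j\frac{a_j^2\|v\|^2}{2\sigma_j^2}\le \frac D{60}.$$

Every ball of radius $1/10$ has prior mass at most $e^{-D/3}$. On the sphere, its trace lies in a cap $\{\langle w,v\rangle\ge0.98\}$, whose measure is at most $e^{-0.98^2D/2}$. For the Gaussian prior, the maximal density times the volume is at most $(e/100)^{D/2}$.

Fano's inequality now bounds the probability by $(D/60+\log2)/(D/3)\le1/10$. ∎

## B Proof of Theorem 1

**Step 1: noise bounds.** Let $E_s$ collect the errors of $z_1,\dots,z_s$. Put $a=Pz_0$ and $q=(I-P)e_0$, so that $z_0=a+q$. Condition on the data available when the algorithm starts. Apply Lemma 7 with the identity, and with the projection onto $q$. Together with (3), this gives, for all $s$,
$$\|E_s\|^2\lesssim\mu,\qquad \|E_s^\top q\|\le\omega\sqrt\mu,\qquad\text{where }\omega^2=CK/n_0. \tag{4}$$

Let $\rho=C\sqrt{\ell/n_p}$. We claim that in every round $s$, the current probes and the new batch satisfy
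$$\max_{i\in\mathcal S}|\langle p_i-\theta_i,r_{s-1}\rangle|\le\rho\|r_{s-1}\|,\qquad |\langle z_s-\theta_{i_s},r_{s-1}\rangle|\le\rho\|r_{s-1}\|. \tag{5}$$
The second bound follows from Lemma 7, since $z_s$ is fresh and $n\ge n_p$.

The first bound needs more care, because probes are reused. Let $p_{i,j}$ be the probe drawn if $i$ is chosen in round $j$, and let $p_{i,0}$ be the initial probe. For each pair $(i,j)$, define a shadow run on the same pre-drawn batches. It follows the algorithm through round $j$ and afterwards excludes $i$ from the maximization, stopping if no candidate remains.

The shadow run never reads $p_{i,j}$, so its residuals are independent of that probe. Lemma 7 and a union bound give the desired inequality for every $p_{i,j}$ and every residual of its shadow run.

Suppose $p_{i,j}$ is the current probe in round $s$ of the real run. Then $i$ was not chosen in rounds $j+1,\dots,s-1$. The two runs therefore made the same choices through round $s-1$, and have the same $r_{s-1}$. This proves (5).

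**Step 2: a potential.** Let $V_s=I+Z_sZ_s^\top/\mu$. The ridge residual is $r_s=V_s^{-1}z_0$, and the minimum of the ridge objective is $\langle r_s,z_0\rangle$. Define
$$\psi_s=\langle r_s,z_0\rangle-\|q\|^2,\qquad G_s=\|a-Z_sc_s\|^2+\mu\|c_s\|^2 .$$
The vector $q$ is orthogonal to $a$ and to every $\theta_i$. Hence $\psi_s=G_s-2\langle q,E_sc_s\rangle$. By (4), $|\langle q,E_sc_s\rangle|\le\omega\sqrt{G_s}$, and so
$$G_s\le2\psi_s+4\omega^2. \tag{6}$$
The Sherman–Morrison formula gives
$$\psi_{s-1}-\psi_s=\frac{\langle r_{s-1},z_s\rangle^2}{\mu+z_s^\top V_{s-1}^{-1}z_s}\ge0. \tag{7}$$

**Step 3: the denominator.** Let $W_s=I+\mu^{-1}\sum_{j\le s}\theta_{i_j}\theta_{i_j}^\top$. Call round $s$ *good* if $\theta_{i_s}^\top W_{s-1}^{-1}\theta_{i_s}\le\mu$. Every other round more than doubles $\det W_s$. Since $W_{2K}-I$ has rank at most $k$,
$$\det W_{2K}\le(1+2K/\mu)^k\le(1+N)^k\le2^K .$$
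Thus at least $K$ rounds are good.

By (4), $W_s\preceq I+2(Z_sZ_s^\top+E_sE_s^\top)/\mu\preceq CV_s$. In a good round, therefore,
$$z_s^\top V_{s-1}^{-1}z_s\le2\theta_{i_s}^\top V_{s-1}^{-1}\theta_{i_s}+2\|z_s-\theta_{i_s}\|^2\lesssim\mu .$$

**Step 4: the numerator.** Fix $\nu$ supported on $\mathcal S$. Put $\Lambda=\|\nu\|_1$ and $b=a-\Phi\nu$. In this step we omit the subscript $s-1$. We have
$$\langle r,a\rangle=\psi+\langle q,Ec\rangle\ge\psi-\omega\sqrt G,\qquad |\langle r,b\rangle|=|\langle a-Zc,b\rangle|\le\|b\|\sqrt G .$$
It follows that
$$\Lambda\max_{i\in\mathcal S}|\langle r,\theta_i\rangle|\ge\langle r,\Phi\nu\rangle\ge\psi-(\omega+\|b\|)\sqrt G .$$
By (5) and the selection rule, $|\langle r,z_s\rangle|\ge\max_{i\in\mathcal S}|\langle r,\theta_i\rangle|-3\rho\|r\|$. Also $\|r\|\le\sqrt G+\|q\|$. Therefore
$$\Lambda|\langle r,z_s\rangle|\ge\psi-(\omega+\|b\|+3\Lambda\rho)\sqrt G-3\Lambda\rho\|q\|. \tag{8}$$

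**Step 5: conclusion.** Let $\Delta=\omega^2+\|b\|^2+\Lambda^2\rho^2+\Lambda\rho\|q\|$, and suppose $\psi_{2K}>400\Delta$. By (7), every $\psi_s$ then exceeds $400\Delta$. By (6), $G_s\le3\psi_s$. Now (8) yields $\Lambda|\langle r_{s-1},z_s\rangle|\ge\psi_{s-1}/2$, and in particular $\Lambda>0$.

In each good round, (7) gives
$$\frac1{\psi_s}-\frac1{\psi_{s-1}}\ge\frac{\psi_{s-1}-\psi_s}{\psi_{s-1}^2}\ge\frac{c}{\Lambda^2\mu}.$$
Summing over the good rounds shows that $\psi_{2K}\lesssim\Lambda^2\mu/K\lesssim\Lambda^2d/N$.

In all cases, then, $\psi_{2K}\lesssim\Delta+\Lambda^2d/N$. By (3) and (6),
$$\|\hat\theta-\theta_0\|^2\le2G_{2K}+2\|Pe_0\|^2\lesssim\Delta+\Lambda^2d/N .$$
Substitute
$$\|b\|\le\|\theta_0-\Phi\nu\|+\|Pe_0\|,\qquad \rho^2\lesssim(|\mathcal S|+K)\ell/N,\qquad \|q\|^2\lesssim d/n_0 .$$
The contribution of $K$ to $\rho$ is absorbed using
$$K\ell\le d,\qquad \Lambda\sqrt{\frac{Kd\ell}{Nn_0}}\le\frac{\Lambda^2d}{N}+\frac{K\ell}{n_0}.$$
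This proves the first claim. The same two inequalities give the claim for $|\mathcal S|\le2K$. ∎

## C Proof of Theorem 2

If $M\le2K$, both claims follow from the definition of $\mathcal E$ and from $d/N\le\gamma^2$. Assume $M>2K$.

**Step 1: noise bounds.** Let $f_i,f_i'$ be the errors of $u_i,u_i'$. For any set $\mathcal A$ of at most $K$ sources, let $E,E'$ collect the errors of their pre-drawn anchor batches. Uniformly over $i$ and $\mathcal A$, Lemma 7 gives
$$\|f_i\|^2\lesssim\frac d{n_1},\qquad\|E\|^2\lesssim\frac dn,\qquad\|Pf_i\|^2\lesssim\frac{k+\ell}{n_1},\qquad\|PE\|^2\lesssim\frac{K\ell}n .$$
The same bounds hold for the primed errors. Next, condition on the primed batches and apply Lemma 7 with the projection onto $f_i'$ or onto the column space of $E'$. This gives
$$|\langle f_i,f_i'\rangle|\lesssim\frac{\sqrt{d\ell}}{n_1},\qquad\|E^\top f_i'\|\lesssim\sqrt{\frac{dK\ell}{nn_1}},\qquad\|E^\top E'\|\lesssim\frac{\sqrt{dK\ell}}n .$$
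These also hold with primed and unprimed errors exchanged.

Recall that $n_1\asymp N/M$, $n\asymp N/K$, $K\le M$ and $K\ell\le d$. The last five bounds displayed are therefore all $O(\Gamma/N)$. For large enough $C_1$,
$$\|Pf_i\|,\ \|PE\|\le\frac\gamma{16},\qquad |\langle f_i,f_i'\rangle|,\ \|E^\top f_i'\|,\ \|E^\top E'\|\le\frac{\gamma^2}{16},$$
and likewise after the exchange. Moreover, $\|E\|^2,\|E'\|^2\lesssim K\gamma^2$.

Take any $v$ in the range of $P$, any $b\in\{0,1\}$ and any $c\in\mathbb R^{\mathcal A}$. With $w=bf_i-Ec$ and $w'=bf_i'-E'c$, we obtain
$$\begin{aligned}\big|\langle v+w,v+w'\rangle-\|v\|^2\big|&\le\frac{\gamma}{8}\|v\|(b+\|c\|)+\frac{\gamma^2}{16}(b+\|c\|)^2\\&\le\frac14\big(\|v\|^2+\gamma^2\|c\|^2+b\gamma^2\big).\end{aligned} \tag{9}$$
Let $\Phi_{\mathcal A}$ denote the anchor columns of $\Phi$. Taking $b=0$ and $v=-\Phi_{\mathcal A}c$ shows that the algorithm's quadratic form is positive definite.

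**Step 2: the anchors.** Define
$$Q_i(c)=\|\theta_i-\Phi_{\mathcal A}c\|^2+\gamma^2\|c\|^2 .$$
By (9), $|\widehat Q_i-Q_i|\le(Q_i+\gamma^2)/4$ for every source $i$.

If $i$ is not added, then $\widehat Q_i(R_i)\le3\gamma^2$, so $Q_i(R_i)\le5\gamma^2$. If $i$ is added, then $Q_i(R_i)=\gamma^2$ after the addition. Padding with zeros changes neither value. Thus the final anchor set satisfies
$$\|\theta_i-\Phi_{\mathcal A}R_i\|^2+\gamma^2\|R_i\|^2\le5\gamma^2\qquad\text{for all }i\in[M]. \tag{10}$$

Just before a source $i$ is added, $\min\widehat Q_i>3\gamma^2$, and hence $\min Q_i>\gamma^2$. With $U=I+\Phi_{\mathcal A}\Phi_{\mathcal A}^\top/\gamma^2$, we have $\min Q_i=\theta_i^\top U^{-1}\theta_i$. Each addition therefore more than doubles $\det U$. On the other hand,
$$\det U\le(1+M/\gamma^2)^k\le(1+MN)^k\le2^K .$$
So the algorithm does not abort. A basic solution has at most $|\mathcal A|$ nonzero entries, which gives $|\mathcal S|\le2K$.

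**Step 3: fitting the target.** Define $Q_0$ as above with $\theta_0$, and let $F(\nu)=Q_0(R\nu)+\gamma^2\|\nu\|_1^2$. By (10),
$$\|R\nu\|\le\sqrt5\|\nu\|_1,\qquad\|\Phi\nu-\Phi_{\mathcal A}R\nu\|\le\sqrt5\gamma\|\nu\|_1 .$$
Consequently,
$$F(\nu)\asymp\|\theta_0-\Phi\nu\|^2+\gamma^2\|\nu\|_1^2. \tag{11}$$

The anchors and $R$ were computed without target data. Condition on all source batches and apply Lemma 7 to $e_0$ in $M$ fixed directions. This gives
$$\max_i|\langle e_0,(E+E')R_i\rangle|\lesssim\gamma\sqrt{K\ell/n_0}. \tag{12}$$

Put $c=R\nu$ and $v=\theta_0-\Phi_{\mathcal A}c$. Expanding the inner product,
$$\begin{aligned}\widehat F(\nu)-\|e_0\|^2-F(\nu)={}&\big[\langle v-Ec,v-E'c\rangle-\|v\|^2\big]\\&+2\langle v,e_0\rangle-\langle e_0,(E+E')c\rangle .\end{aligned}$$
We bound the three terms in absolute value.

- The bracket is at most $Q_0(c)/4$, by (9).
- The second term is at most $\|v\|^2/4+4\|Pe_0\|^2$.
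- The third is at most $\gamma^2\|\nu\|_1^2/2+CK\ell/n_0$, by (12).

Using (3), we conclude that for all $\nu$,
$$\big|\widehat F(\nu)-\|e_0\|^2-F(\nu)\big|\le F(\nu)/2+CK\ell/n_0 .$$
The last step of the algorithm does not increase $\widehat F$. Hence
$$F(\hat\nu)\le3\min_\nu F(\nu)+CK\ell/n_0. \tag{13}$$
The first claim follows from (11), (13) and $d/N\le\gamma^2$.

**Step 4: diverse sources.** Suppose $\lambda_k\ge10K\gamma^2$. For a unit vector $w$ in the range of $P$, Cauchy–Schwarz and (10) give
$$\lambda_k\le\max_{i\in[M]}\langle w,\theta_i\rangle^2\le5\big(\|\Phi_{\mathcal A}^\top w\|^2+\gamma^2\big).$$
So $\|\Phi_{\mathcal A}^\top w\|^2\ge K\gamma^2$. We can therefore write $\theta_0-\Phi\hat\nu=\Phi g$, with $g$ supported on $\mathcal A$ and
$$\|g\|_1\le\sqrt K\|g\|\le\|\theta_0-\Phi\hat\nu\|/\gamma .$$
The vector $\hat\nu+g$ is supported on $\mathcal S$ and represents $\theta_0$ exactly. By (11) and (13),
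$$\mathcal E(\mathcal S)\le\frac dN\|\hat\nu+g\|_1^2\lesssim\frac d{N\gamma^2}\Big(\gamma^2L^2+\frac{K\ell}{n_0}\Big)\le\frac{dL^2}N+\frac{K\ell}{n_0}.\qquad∎$$

## D Proof of Theorem 4

By linear programming duality, there is $w\in\mathbb R^k$ with $\langle w,\alpha_0\rangle=L$ and $|\langle w,\alpha_i\rangle|\le1$ for all $i\in[M]$. In particular, $\lambda_k\|w\|^2\le1$.

Set $\beta=10\varepsilon/L$, so that $\beta\|w\|\le1$. For $v$ uniform on the unit sphere of $\mathbb R^{d-k}$, take
$$B^\star=\begin{pmatrix}(I_k-\beta^2ww^\top)^{1/2}\\ \beta vw^\top\end{pmatrix}.$$
Its columns are orthonormal. The first $k$ coordinates of each $\theta_i$ do not depend on $v$. The remaining coordinates equal $\beta\langle w,\alpha_i\rangle v$, which for the target is $10\varepsilon v$.

A successful learner thus estimates $v$ within $1/10$ with probability at least $2/3$. In the notation of Lemma 8, its observations satisfy $\sum_ja_j^2\le N\beta^2+100t$. The lemma forces
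$$N\beta^2+100t>(d-k)/60\ge d/120 .$$
Since $t\le cd$, the claim follows for small enough $c$. ∎

## E Proof of Theorem 5

Let $\beta=10\varepsilon/L\le1/2$ and $v\sim N(0,I_d/d)$. We use the following experiments.

- In experiment $i\in[M]$, set $\theta_0=10\varepsilon v$ and $\theta_i=\beta v$, and let all other sources be zero. Source $i$ has noise variance $1-\beta^2$. All other variances equal one.
- In the null experiment, the target is the same, every source is zero, and all variances equal one.

Experiment $i$ is a valid instance of relevance at most $L$ whenever $\|v\|\le2$. This has probability at least $0.99$. A learner that succeeds on all instances therefore estimates $v$ within $1/10$ with probability at least $0.66$ in each experiment $i\in[M]$.

Write $m=\min\{\sqrt d,d/t\}$. Suppose that $N\beta^2\le c'(d+Mm)$ for a small constant $c'$. We derive a contradiction.

If $Mm\le d$, then $N\beta^2+100t\le d/60$, which contradicts Lemma 8.

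Otherwise, let $n=\lfloor10N/M\rfloor$ and $a=n\beta^2\le20c'm$. Let $N_i$ be the number of samples drawn from source $i$. Under the null, some $i$ has $\mathbb E N_i\le N/M$. For this $i$, Markov's inequality gives $\Pr_{\rm null}(N_i>n)\le1/10$.

The event $\{N_i>n\}$ is determined by the target data, the first $n$ samples of source $i$, and independent variables whose law is the same in both experiments. Let $X_0$ and $X$ be the covariate matrices of these target and source samples. Given the covariates, the labels are centered Gaussian in both experiments. Their covariance matrices satisfy $\Sigma_{\rm null},\Sigma_i\succeq I/2$, and their difference is
$$\Xi=\Sigma_i-\Sigma_{\rm null}=\begin{pmatrix}0&10\varepsilon\beta X_0X^\top/d\\10\varepsilon\beta XX_0^\top/d&\beta^2(XX^\top/d-I)\end{pmatrix}.$$
The sum of the two relative entropies between these Gaussians is
$$\tfrac12\operatorname{tr}(\Sigma_{\rm null}^{-1}\Xi\,\Sigma_i^{-1}\Xi)\le2\|\Xi\|_F^2 .$$
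Averaging over the covariates,
$$\mathbb E\|\Xi\|_F^2=\frac{200\varepsilon^2\beta^2n_0n+\beta^4n(n+1)}d\le\frac{200ta+2a^2}d\le\frac1{100}.$$
By Pinsker's inequality, the total variation distance is at most $1/10$. Hence $\Pr_i(N_i>n)\le1/5$.

Now stop the learner just before it requests sample $n+1$ from source $i$. The stopped learner has $\sum_ja_j^2\le a+100t\le d/60$. By Lemma 8, the original learner estimates $v$ within $1/10$ with probability at most $1/5+1/10<0.66$. This is the required contradiction.

If source $i$ instead has unit noise variance, the lower right block of $\Xi$ becomes $\beta^2XX^\top/d$. This adds $n\beta^4=a\beta^2$ to $\mathbb E\|\Xi\|_F^2$. When $\varepsilon\le Ld^{-1/4}$, the addition is at most $2000c'$, and the same argument applies. ∎

## F Proof of Corollary 6

Take $\delta=1/3$. The budgets below are polynomial in $M$, $d$ and $L/\varepsilon$, so $\ell\asymp\log(MdL/\varepsilon)$. The hypotheses give $CK\ell\le t\le d$. Together with $\varepsilon\le\min\{1,L\}$, this ensures (1) for these budgets and makes $K\ell/n_0$ a small multiple of $\varepsilon^2$.

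By Theorem 1 with $\mathcal S=[M]$, it suffices that
$$N\ge C\frac{L^2}{\varepsilon^2}\Big(d+\frac{Md\ell}{t}\Big).$$
By Corollary 3, it also suffices that $N\ge C\Gamma L^2/\varepsilon^2$. If $k\le\sqrt d$, then $\Gamma=\widetilde O(d+(M+k\sqrt M)\sqrt d)$. If $k>\sqrt d$, then $t>\sqrt d$, and $Md/t$ attains the minimum in the statement. This proves the upper bound.

It matches Theorem 5 in each of the following cases.

- If $t\ge\sqrt d$ or $M\le t$, use the bound $d+Md/t$.
- If $M\ge k^2$ or $M\le d/k^2$, then $k\sqrt{Md}\le d+M\sqrt d$.

What remains is the window (2). There the ratio between the bounds is at most
$$\widetilde O\big(\min\{1+k/d^{1/4},\ \sqrt d/k\}\big)=\widetilde O(d^{1/8}),$$
where we used $d+M\sqrt d\ge\sqrt M\,d^{3/4}$ and $t\ge k$. ∎
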